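# Self-cooperating unbending strategies displace extortion on networks beyond weak selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical results for games on general networks nearly always assume weak selection, and it has remained open whether unbending strategies still suppress extortion when selection is strong. We study death-birth updating on connected undirected networks, with two strategies competing at a time. Let fitness be linear in the average payoff, and let the Prisoner's Dilemma satisfy $2P\le T+S\le 2R$ and $0<P<R\le4P$, as the conventional one does. We prove that, at every selection intensity, every unbending strategy that cooperates with itself displaces every extortioner. On unweighted networks of bounded degree and size $N$, one unbending mutant fixes with probability bounded away from zero, one extortioner fixes with exponentially small probability, and the contest lasts $O(N)$ generations on average. The bounds are uniform in the extortion factor, and they have counterparts on all loopless weighted networks. For exponential fitness and conventional payoffs, we prove the same for the PSO Gambler on the square lattice, again at every intensity. In both settings the long-term frequency of extortion under rare mutations is $O(1/N)$. The method also gives network reciprocity at strong selection. In the donation game with linear fitness, cooperators take over networks of maximum degree $k$ in the same sense if $b/c\ge1000k$ and help at most quadruples fitness.

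## Introduction

Cooperation is costly, and those who receive its benefits need not return them. The Prisoner's Dilemma captures this conflict with four payoffs $T>R>P>S$. Mutual cooperation pays $R$, mutual defection pays $P$, and a defector takes $T$ from a cooperator, who is left with $S$. Repeated encounters and population structure are two of the main remedies [1].

Repetition permits reciprocity, but it also permits extortion. Press and Dyson found strategies that always claim $\chi>1$ times the co-player's surplus over $P$ [2]. Extortioners do badly against one another, which limits their success in large well-mixed populations [3, 4]. Chen and Fu identified *unbending* strategies, against which an extortioner earns less by demanding more [5]. One example is the memory-one PSO Gambler [6].

Population structure is understood mainly under weak selection. The rule $b/c>k$ [7] has rigorous versions on lattices of dimension at least three [8] and on finite regular graphs [9], and the first-order theory extends to all weighted graphs [10]. Much less is known at strong selection. Cycles can be solved exactly [11]. On lattices, Evilsizor and Lanchier obtained winning regions by comparison with modified voter models, and proved that cooperators can win in one dimension [12]. Special networks have been designed to favor cooperation [13]. In related models, computing fixation probabilities on general graphs is intractable [14].

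Extortion on networks has mostly been studied by simulation, as in [15]. Chen, Geng, Chen and Fu analyzed unconditional cooperators (AllC), extortioners and PSO Gamblers on the square lattice [16]. Using pair approximation, weak selection and rare mutations, they found that the Gambler holds the frequency of extortion below $1/3$. They left stronger selection open, and expected that very long coexistence would obstruct the analysis there. The difficulty is that an extortioner never earns less than its co-player, so selection can favor it locally even against a better strategy.

Here we prove a takeover theorem that needs neither weak selection nor symmetry of the network. It applies to extortion and to the donation game. Potential functions are a standard tool when fitness is constant [17]. Our contribution is to construct potentials that work when fitness depends strongly on the neighbors.

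## Model and Methods

The population occupies a connected network of $N\ge2$ sites with weights $\omega_{xy}=\omega_{yx}\ge0$ and $\omega_{xx}=0$. Put $d_x=\sum_y\omega_{xy}$ and scale the weights so that $\max_xd_x=1$. We write

$$Q_{xy}=\frac{\omega_{xy}}{d_x},\qquad \langle u\rangle=\sum_xd_xu_x,\qquad N_*=\langle1\rangle,\qquad r=\min_x(Q^2)_{xx}.$$

Let $D_{\min}$ be the smallest total weight of a cut. An unweighted network of maximum degree $k$ has $r\ge1/k$, $D_{\min}\ge1/k$ and $N/k\le N_*\le N$. The square lattice has four neighbors per site, periodic boundaries and side at least three.

Two strategies, U and Z, compete. Set $\xi_x=1$ if $x$ uses U and $\xi_x=0$ otherwise. On a regular network, $\langle\xi\rangle$ is the number of U players. The weighted fraction of U neighbors of $x$ is $\nu_x=(Q\xi)_x$. A player using strategy $i$ has average payoff $\pi_x=a_{iU}\nu_x+a_{iZ}(1-\nu_x)$, and a positive fitness $f_x$. We consider two standard choices:

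- *linear fitness*, $f_x=1-w+w\pi_x$ with $0<w\le1$;
- *exponential fitness* on a $k$-regular network, $f_x=\exp(\beta k\pi_x)$ with $\beta>0$, as in [16].

Each individual dies at rate one, so time is measured in generations. Its neighbors compete for the vacancy, which is filled by U with probability

$$p_x=\frac{Q(\xi f)_x}{(Qf)_x}.\tag{1}$$

Products of functions are taken site by site. Let $\tau$ be the time at which one strategy disappears.

In the repeated game we assume $2P\le T+S\le2R$. Strategies have finite memory, and $a_{ij}$ is the long-run expected payoff per round. An extortioner Z enforces

$$a_{ZU}-P=\chi\,(a_{UZ}-P),\qquad\chi>1,$$

against every co-player U [2]. The two payoffs sum to at least $2P$, so

$$a_{ZZ}=P,\qquad P\le a_{UZ}\le a_{ZU}.\tag{2}$$

If U is unbending, then $a_{ZU}$ decreases with $\chi$. As $\chi\downarrow1$, the difference $a_{ZU}-a_{UZ}$ tends to zero, while the sum is at most $2R$. Hence an unbending strategy that cooperates with itself satisfies, against every extortioner,

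$$a_{UU}=R,\qquad a_{ZU}\le R.\tag{3}$$

For exponential fitness we use the condition

$$a_{UU}=R,\qquad R-a_{ZU}\ge\tfrac12(R-a_{UZ}),\tag{4}$$

which implies (3) by (2). It says that the extortioner's shortfall from $R$ is at least half of its victim's.

The PSO Gambler opens with cooperation. After the outcomes CC, CD, DC and DD it cooperates with probabilities $[1,q_2,0,q_4]$, where $q_2=0.52173487$ and $q_4=0.12050939$. For the conventional payoffs $(R,S,T,P)=(3,0,5,1)$, it satisfies (4) for every $\chi$ (Appendix A.4).

## Results

We begin with pairwise competition. We say that U *takes over at rate* $\gamma$, with constants $c_0,C_0>0$, if from every initial state $\xi$

$$\Pr(\text{U dies out})\le\min\Big\{e^{-c_0\gamma\langle\xi\rangle},\ C_0\frac{\langle1-\xi\rangle}{N_*}\Big\},\qquad \mathbb E\tau\le\frac{C_0N_*}{\gamma D_{\min}}.\tag{5}$$

On a regular network, one U mutant then fixes with probability at least $1-e^{-c_0\gamma}$. One Z mutant fixes with probability at most $e^{-c_0\gamma(N-1)}$.

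The general result requires only that an increasing straight line separate the two fitness functions, up to a small tolerance.

**Theorem 1.** *Let $0<K\le3$ and $-Kr/1000\le s\le K$. Suppose that in every state, after multiplying all fitness values by a common positive factor,*

$$f_x\ge(1+s)(1+K\nu_x)\ \text{ at U sites},\qquad f_x\le1+K\nu_x\ \text{ at Z sites}.\tag{6}$$

*Then U takes over at rate $Kr+\max(s,0)$, with absolute constants.*

The central case is equality in (6) with $s=0$. Then U helps its neighbors at no cost, while Z accepts help and gives none. The number of U players can have negative drift, so counting them does not prove the theorem. We use two other quantities. A quadratic potential grows in proportion to the roughness of the field $\nu$. A cubic potential grows in proportion to the interface between the strategies, up to an error bounded by that same roughness. A suitable sum has positive drift in every mixed state, on every network.

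Conditions (2) and (3) say that U does at least as well as a costless helper, and Z at most as well as a recipient who gives nothing. This leads to our main statement on extortion.

**Theorem 2.** *Assume linear fitness and $0<P<R\le4P$. Let Z be an extortioner, let U satisfy (3), and put $\varepsilon=\min(a_{UZ}-P,\ R-a_{ZU})\ge0$. For every network and every $0<w\le1$, U takes over at rate $w(r+\varepsilon)$, with constants depending only on $R$ and $P$.*

*Conversely, suppose $a_{UU}=R<a_{ZU}$. For each fixed $w$, the expected time $\mathbb E\tau$ on the complete graph, starting from one extortioner, is exponentially large in $N$.*

The term $r$ gives a bound that is uniform in the extortion factor and in the choice of U. When $\varepsilon>0$, the rate also stays positive as the degree grows. On any unweighted network, $\mathbb E\tau\le C_0k^2N/w$. Among self-cooperating strategies, the inequality $a_{ZU}\le R$ therefore decides exactly whether the contest ends in polynomial time on all unweighted networks.

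Under exponential fitness, the fitness ratios are unbounded as $\beta$ grows. A third potential covers the range that Theorem 1 does not reach.

**Theorem 3.** *Assume exponential fitness on a connected unweighted $4$-regular network. Let Z be an extortioner and let U satisfy (4). For every $\beta>0$, U takes over at rate $1$, with constants depending only on $\beta(R-P)$. On the square lattice, $\mathbb E\tau=O(\sqrt N)$, with the same dependence of the constant. For conventional payoffs, this applies to the PSO Gambler uniformly in $\chi>1$.*

We turn to long-term frequencies. Consider a pool of $n$ strategies, each either an extortioner or cooperative. Any two cooperative strategies, equal or distinct, earn $R$ against each other, and one of them is U. The pool of [16] has this form. Let mutation be uniform over the pool, and let its rate tend to zero at fixed $N$. The long-term frequencies are then the stationary distribution of the embedded chain on homogeneous populations [18]. Write $\lambda_{\rm ext}$ for the total frequency of extortioners.

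**Corollary 4.** *If U satisfies (3) against each extortioner in the pool, then in the setting of Theorem 2*

$$\lambda_{\rm ext}\le\frac{C_1n}{wrN_*},$$

*where $C_1$ depends only on $R$ and $P$. If U satisfies (4) against each of them, then in the setting of Theorem 3 we have $\lambda_{\rm ext}\le C_1n/N$, where $C_1$ depends only on $\beta(R-P)$.*

For $N=100$ and $\beta=0.001$, the approximation in [16] gives $\lambda_{\rm ext}\approx0.277$ as $\chi\to\infty$. Corollary 4 shows that in the same model extortion vanishes as the lattice grows, at every fixed $\beta>0$. This holds however well the extortioner does against AllC.

Finally, Theorem 1 allows negative $s$, so help can be costly. In the donation game, $\pi_x=b\nu_x-c\xi_x$ with $b>c>0$.

**Corollary 5.** *Consider the donation game with linear fitness and $wb\le3(1-w)$. If $b/c\ge1000/r$, cooperators take over at rate $rwb/(1-w)$, with absolute constants. On an unweighted network of maximum degree $k$, it suffices that $b/c\ge1000k$.*

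## Discussions and Conclusion

The unbending property was introduced to describe the incentives of a single learning opponent [5]. Our results show that it also has a consequence for whole populations. If extortion earns no more than mutual cooperation, then, under the assumptions of Theorem 2, winning individual encounters cannot save it on any large unweighted network of bounded degree.

The long coexistence anticipated in [16] does not occur between extortioners and Gamblers on the lattice. That pair is described there as a snowdrift game, but (2) and (3) show that the Gambler weakly dominates. Theorem 3 shows that spatial correlations do not undo this advantage at any intensity.

Several questions remain. We do not know whether the bound $K\le3$ is necessary, and the constant $1000$ has not been optimized. For exponential fitness at all intensities, we need degree four and condition (4). We also do not treat three strategies competing simultaneously. Contests between AllC and extortioners may be slow, so the limit in Corollary 4 may require very rare mutations.

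## Appendix

Let $\partial_x\Psi$ be the value of a function $\Psi$ with $\xi_x$ set to $1$, minus its value with $\xi_x$ set to $0$. The generator of the process is

$$\mathcal L\Psi=\sum_x(p_x-\xi_x)\,\partial_x\Psi.\tag{A.1}$$

The matrix $Q$ is self-adjoint for $\langle u,v\rangle=\langle uv\rangle$, and $\langle Qu\rangle=\langle u\rangle$. The total weight of the mixed edges is

$$D=\langle\xi,(I-Q)\xi\rangle=\tfrac12\langle|\nu-\xi|\rangle.$$

If all fitness values lie within a factor $M$ of one another, then (1) gives

$$2D/M\le\langle|p-\xi|\rangle\le2MD.\tag{A.2}$$

### A.1. From drift to fixation

The following lemma is a drift argument of a standard kind [19].

**Lemma A.** *Let $0<\gamma'\le1\le M$. Consider a comparison death-birth process on the same network, with generator $\mathcal L'$, with fitness values within a factor $M$ of one another, and with $p'_x\le p_x$ in every state. Suppose that*

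$$\Phi(\mathbf0)=0,\qquad d_x/M\le\partial_x\Phi\le Md_x,\qquad\mathcal L'\Phi\ge\gamma'D.$$

*Then in the original process U takes over at rate $\gamma'$, with $c_0=1/(2M^4)$ and $C_0=M^2$. On the square lattice, $\mathbb E\tau\le C(\gamma',M)\sqrt N$.*

*Proof.* By (A.1), $\mathcal L\Psi\ge\mathcal L'\Psi$ for every increasing function $\Psi$. In particular, $\mathcal L\Phi\ge\gamma'D_{\min}$ before time $\tau$. Optional stopping gives

$$\mathbb E\tau\le\frac{MN_*}{\gamma'D_{\min}},\qquad\Pr(\text{U dies out})\le\frac{\Phi(\mathbf1)-\Phi(\xi)}{\Phi(\mathbf1)}\le M^2\frac{\langle1-\xi\rangle}{N_*}.$$

From (A.2) and $d_x\le1$,

$$\sum_x|p'_x-\xi_x|(\partial_x\Phi)^2\le2M^3D.\tag{A.3}$$

Put $\alpha=\gamma'/(2M^3)$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,

$$\mathcal Le^{-\alpha\Phi}\le\mathcal L'e^{-\alpha\Phi}\le e^{-\alpha\Phi}(-\alpha\gamma'+2\alpha^2M^3)D=0.$$

Hence U dies out with probability at most $e^{-\alpha\Phi(\xi)}\le e^{-\alpha\langle\xi\rangle/M}$.

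On the square lattice, let the rarer strategy occupy $m\ge1$ sites. These meet at least $\sqrt m$ rows or at least $\sqrt m$ columns, say rows. If they fill no row, each of those rows contains a mixed edge. If they fill a row, they meet all $\sqrt N$ columns and fill at most half of them, and each remaining column contains two mixed edges. In either case $D\ge\sqrt m/4$.

Define $F$ on $[0,\Phi(\mathbf1)]$ by $F(0)=0$ and

$$F'(u)=\big(\alpha^{-1}+\min\{u,\Phi(\mathbf1)-u\}\big)^{-1/2}.$$

The function $\log F'$ is $\alpha/2$-Lipschitz, so $F(u+t)-F(u)\ge F'(u)(t-\alpha t^2/2)$ for $|t|\le M$. With (A.3), this gives

$$\mathcal LF(\Phi)\ge\tfrac12\gamma'DF'(\Phi)\ge\frac{\gamma'\sqrt m}{8\sqrt{\alpha^{-1}+Mm}}\ge\frac{\gamma'}{8\sqrt{\alpha^{-1}+M}}.$$

Since $0\le F\le3\sqrt{MN}$, optional stopping completes the proof. ∎

### A.2. Two potentials for costless help

Fix $0<K\le3$ and define

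$$g=1+K\nu,\qquad G=Qg,\qquad p^*=Q(\xi g)/G,$$

$$\bar\nu=Q\nu,\qquad\Delta=\nu-\bar\nu,\qquad\sigma^2=Q(\nu^2)-\bar\nu^2,\qquad\Gamma=Q(\xi\nu)-\nu\bar\nu.$$

For a neighbor $y$ drawn with probabilities $Q_{xy}$, the variance of $\nu_y$ is $\sigma_x^2$, and its covariance with $\xi_y$ is $\Gamma_x$. The roughness of $\nu$ at $x$ is

$$E_x=\sum_yQ_{xy}(\nu_y-\nu_x)^2=\Delta_x^2+\sigma_x^2.$$

With $\kappa=1/K\ge1/3$, we have

$$p^*-\nu=\frac{\Gamma}{\kappa+\bar\nu},\qquad\langle\nu,\Delta\rangle=\tfrac12\langle E\rangle.\tag{A.4}$$

The quadratic potential is $V=\langle\xi,1+K\nu/2\rangle$. There are no self-loops, so $\partial_xV=d_xg_x$.

**Lemma B.** *In every state, $\langle g,p^*-\xi\rangle\ge K\langle E\rangle/32$.*

*Proof.* We have $\langle g,\xi\rangle=\langle Q(\xi g)\rangle=\langle G,p^*\rangle$. Put $m=\nu-p^*$. Then (A.4) gives

$$\langle g,p^*-\xi\rangle=K\langle p^*,\Delta\rangle=K\langle E/2-m\Delta\rangle.$$

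It suffices to prove $2m\Delta\le\frac{15}{16}E$ at each site.

Let $t=\sqrt{\nu(1-\nu)}\le1/2$. By Cauchy–Schwarz, $|\Gamma|\le t\sigma$, and so

$$2m\Delta\le\frac{t}{\kappa+\bar\nu}\,E.$$

This settles the case $\kappa+\bar\nu\ge8/15$. It also settles the case $\Delta\le0$, because then $\kappa+\bar\nu\ge\frac13+\nu\ge\frac43t$. The last inequality is equivalent to $(1-5\nu)^2\ge0$.

Suppose now that $\Delta>0$ and $\kappa+\bar\nu<8/15$. We may assume $m>0$. Since $-\Gamma\le\nu\bar\nu$,

$$m\le\nu\Big(1-\frac{\kappa}{\kappa+\bar\nu}\Big)\le\frac{3\nu}8.$$

Also $(\kappa+\nu)m=-\Gamma+m\Delta$. Therefore

$$2m\Delta\,(\kappa+\nu)\le2t\sigma\Delta+\tfrac34\nu\Delta^2.$$

The polynomial $(5+3\nu)(5+15\nu)-256t^2=301\nu^2-166\nu+25$ has negative discriminant, so it is positive. It follows that

$$2t\sigma\Delta\le\frac{5+3\nu}{16}\Delta^2+\frac{5+15\nu}{16}\sigma^2.$$

Thus $2m\Delta(\kappa+\nu)\le\frac{5+15\nu}{16}E\le\frac{15}{16}(\kappa+\nu)E$. ∎

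The cubic potential is $W=\langle\psi(\xi,\nu)\rangle$, where

$$\psi(i,v)=\frac i4(1+Kv)^2+\int_0^v\Big[\frac{1+Ku}2+\frac{(1+Ku)^2}4\Big]du.$$

If the fitness field $g$ were frozen, the process would be a voter model in which site $x$ has reproductive value proportional to $d_xg_xG_x$. The potential $W$ is chosen so that its increments approximate these values.

**Lemma C.** *We have $d_x\le\partial_xW\le16d_x$. There is a state-dependent field $h$, with $1\le h\le16$, such that for every death-birth process*

$$\mathcal LW\ge\langle h,p-\xi\rangle+\tfrac12Kr\langle|p-\xi|\rangle,\qquad\langle h,p^*-\xi\rangle\ge-\tfrac34K^2\langle E\rangle.$$

*Proof.* Differentiating in the second argument gives

$$\psi_v(\xi,\nu)=\tfrac12(1+K\xi)g+\tfrac14g^2.$$

Throughout $\{0,1\}\times[0,1]$ we have $3/4\le\psi_v\le12$ and $\psi_{vv}\ge K$.

Changing $\xi_x$ leaves $\nu_x$ fixed and changes each other $\nu_y$ by $\pm Q_{yx}$. Moreover,

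$$\sum_yd_yQ_{yx}=d_x,\qquad\sum_yd_yQ_{yx}^2=d_x(Q^2)_{xx}\ge rd_x.$$

The bounds on $\partial_xW$ follow, since $1/4\le g^2/4\le4$. Put $h=g^2/4+Q[\psi_v(\xi,\nu)]$, which lies in $[1,16]$. By Taylor's theorem, flipping $x$ changes $W$ by at least

$$(1-2\xi_x)d_xh_x+\tfrac12Krd_x.$$

Multiplying by the flip rate $|p_x-\xi_x|$ and summing proves the first inequality.

For the second, substitute $Q(\xi g)=\nu G+K\Gamma$ and $Q(g^2)=G^2+K^2\sigma^2$. This gives

$$h=\tfrac14(g+G)^2+K^2\big(\tfrac14\sigma^2+\tfrac12\Gamma\big)=gG+K^2\big(\tfrac14E+\tfrac12\Gamma\big).\tag{A.5}$$

The leading term contributes nothing, because

$$\langle gG,p^*-\xi\rangle=\langle g,Q(\xi g)\rangle-\langle Qg,\xi g\rangle=0.$$

Next, $\langle E,p^*-\xi\rangle\ge-\langle E\rangle$, and $\langle\Gamma,p^*-\nu\rangle\ge0$ by (A.4). It remains to bound $\langle\Gamma,\nu-\xi\rangle$. Write

$$\Gamma_x=\sum_yQ_{xy}(\xi_y-\nu_x)(\nu_y-\nu_x)=E_x+\sum_yQ_{xy}(\xi_y-\nu_y)(\nu_y-\nu_x).$$

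Multiply the last sum by $d_x(\nu_x-\xi_x)$. Its terms become antisymmetric in $x$ and $y$, so they cancel on summing over $x$. Hence $\langle\Gamma,\nu-\xi\rangle=\langle E,\nu-\xi\rangle\ge-\langle E\rangle$. Inserting these bounds in (A.5) finishes the proof. ∎

### A.3. Fixation on general networks

*Proof of Theorem 1.* Compare with the process in which U has fitness exactly $(1+s)g$ and Z has fitness exactly $g$. By (6),

$$p\ge p'=\frac{(1+s)p^*}{1+sp^*},$$

and

$$p'-p^*=\frac{sp^*(1-p^*)}{1+sp^*}=sp^*(1-p')=\frac{s}{1+s}\,p'(1-p^*).\tag{A.6}$$

We first obtain the rate $Kr$. Lowering $s$ preserves (6), so take $s=-Kr/1000\ge-0.003$. The last two expressions in (A.6) show that $|p'-p^*|\le(Kr/997)|p'-\xi|$ at every site. Set

$$\Phi=24KV+W,\qquad H=24Kg+h\le304.$$

Lemmas B and C give $\langle H,p^*-\xi\rangle\ge0$. Consequently,

$$\mathcal L'\Phi\ge\langle H,p'-p^*\rangle+\tfrac12Kr\langle|p'-\xi|\rangle\ge\tfrac16Kr\langle|p'-\xi|\rangle\ge\frac{Kr}{15}D.$$

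The last step is (A.2) with factor $5$. Lemma A applies with $M=304$.

For $s>0$ we also obtain the rate $s$. Since $p^*\ge\nu/4$, $1-p^*\ge(1-\nu)/4$ and $s\le3$, equation (A.6) gives $p'-p^*\ge s\nu(1-\nu)/64$. By Lemma B and $s\le K$,

$$\mathcal L'V\ge\frac s{64}\big\langle\tfrac12E+\nu(1-\nu)\big\rangle=\frac s{64}\big\langle\xi,(I-Q)(Q^2+Q+I)\xi\big\rangle\ge\frac{3s}{256}D.$$

Here we used that the eigenvalues $\mu$ of $Q$ are real, at most one, and satisfy $\mu^2+\mu+1\ge3/4$. Lemma A applies with $M=16$. The larger of the two rates is at least half their sum, which proves the theorem. ∎

*Proof of Theorem 2.* By (2) and (3), the payoff of U is at least $P+(R-P)\nu$, and that of Z is at most this. So (6) holds with $s=0$ and

$$K=\frac{w(R-P)}{1-w+wP}\le\frac{R-P}P\le3.$$

If $\varepsilon>0$, then at any given $\nu$ the payoff of U exceeds that of Z by at least $\varepsilon$. Taking the fitness of Z as the separating line, we find that (6) also holds with

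$$K=\frac{w(a_{ZU}-P)}{1-w+wP}\le3,\qquad s=\frac{w\varepsilon}{1-w+wR}\le K.$$

All these denominators are at most $\max(1,R)$. The better of the two applications of Theorem 1 gives the claim.

The converse is the familiar slow fixation of snowdrift games [20]. On the complete graph, the number $j$ of extortioners is a birth-death chain. The ratio of its upward to its downward rate is $(f_Z/f_U)(1+O(1/N))$. We have $a_{ZU}>R=a_{UU}$, and the extortion relation then gives $a_{UZ}>P=a_{ZZ}$. So for some $\eta>0$ and all large $N$, the ratio is at least $1+\eta$ when $j\le\eta N$, and at most $1/(1+\eta)$ when $j\ge(1-\eta)N$.

By the gambler's ruin formula, the chain reaches the middle range from $j=1$ with probability at least $\eta/(1+\eta)$. Each later excursion from that range ends in absorption with probability $e^{-\Omega(N)}$. The total jump rate is at most $N$, so $\mathbb E\tau\ge e^{\Omega(N)}$. ∎

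*Proof of Corollary 5.* Divide fitness by $1-w$ and put $K=wb/(1-w)\le3$. Defectors have fitness $g$. Cooperators have fitness $g-Kc/b\ge(1-Kr/1000)g$. Apply Theorem 1. ∎

### A.4. Exponential fitness and the PSO Gambler

We first check (4) for the Gambler, which clearly earns $R$ against itself. Let $v$ denote the long-run frequencies of the four outcomes, with the Gambler's move listed first. Its cooperation frequency equals both $v_{CC}+v_{CD}$ and $v_{CC}+q_2v_{CD}+q_4v_{DD}$, an instance of Akin's lemma [21]. Since $(1-q_2)/q_4>7/2$, we get $2v_{DD}\ge7v_{CD}$. For conventional payoffs,

$$R+a_{UZ}-2a_{ZU}=-7v_{CD}+8v_{DC}+2v_{DD}\ge0.$$

*Proof of Theorem 3.* By (2) and (4), $P\le a_{UZ}\le R$. Put

$$\theta=e^{\beta(R-a_{UZ})/2}\in\big[1,e^{\beta(R-P)/2}\big],\qquad\zeta=e^{-4\beta(a_{UZ}-P)}\le1.$$

Divide all fitness values by $e^{4\beta a_{UZ}}$, and let $n_x=4\nu_x$ count the U neighbors of $x$. A U site has fitness $\theta^{2n_x}$. By (4), a Z site has fitness at most $\theta^{n_x}\zeta^{1-\nu_x}$.

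**Case 1: $\theta\le\sqrt2$.** Put $g_0=\max(\zeta,\theta^4/4)\le1$, and consider the line $(1-\nu)g_0+\nu\theta^4$. The fitness of Z lies below it, by the weighted arithmetic-geometric mean inequality. The fitness of U lies above it, because

$$\theta^{2n_x}\ge1+n_x(\theta^2-1)\ge1+\nu_x(\theta^4-1).$$

Thus (6) holds with $s=0$ and $K=\min(\theta^4/\zeta,4)-1$. Since $\theta^4/\zeta\ge e^{2\beta(R-P)}$, this $K$ is bounded away from zero in terms of $\beta(R-P)$. The proof of Theorem 1 supplies the hypotheses of Lemma A.

**Case 2: $\theta\ge\sqrt2$.** Compare with the process that has fitness $\theta^{2n_x}$ at U sites and $\theta^{n_x}$ at Z sites. Take

$$\Phi=\sum_x\xi_xu_{n_x},\qquad0\le u_0\le\dots\le u_4,\qquad\delta_j=u_{j+1}-u_j.$$

We distribute its drift over the mixed edges. Let such an edge join a U site $x$ with $n_x=i\le3$ to a Z site $z$ with $n_z=l\ge1$.

Flipping $z$ raises $\Phi$ by $u_l+\sum_y\delta_{n_y}$, where $y$ runs over the U neighbors of $z$. Assign $u_l/l+\delta_i$ of this to our edge. Each Z neighbor of $z$ has fitness at most $\theta^3$. So the edge gains at rate at least

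$$A(i,l)=\Big(\frac{u_l}l+\delta_i\Big)\frac{\theta^{2i}}{\theta^{2i}+(4-l)\theta^3}.$$

When $x$ copies $z$, the potential falls by $u_i+\sum_y\delta_{n_y-1}$, where $y$ now runs over the U neighbors of $x$. This happens at rate at most

$$\frac{\theta^l}{\sum_y\theta^{2n_y}+\theta^l+(3-i)\theta}.$$

For $i=0$, the rate of loss is at most $u_0$. For $i\ge1$, split the terms that do not depend on $y$ equally among the $i$ neighbors. A ratio of sums is at most the largest ratio of corresponding terms, so the rate of loss is at most

$$B(i,l)=\max_{1\le j\le4}\ \frac{u_i+i\delta_{j-1}}{i\theta^{2j-l}+1+(3-i)\theta^{1-l}}.$$

Start with $(u_0,\dots,u_4)=(0,0,2,5,9)$. As $j$ runs from $1$ to $4$, the numerators in $B$ are $(0,2,3,4)$ for $i=1$, $(2,6,8,10)$ for $i=2$, and $(5,11,14,17)$ for $i=3$.

Each entry of the table gives a lower bound for $A$, followed by an upper bound for $B$, valid for all $\theta\ge\sqrt2$. For $l\ge2$ we have dropped the last term in the denominator of $B$.

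| | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|
| $l=1$ | $\frac2{1+3\theta}>\max_{2\le j\le4}\frac j{\theta^{2j-1}+3}$ | $0.96>0.79$ | $1.9>1.2$ |
| $l=2$ | $\frac3{1+2\theta}>\frac1\theta$ | $1.6>1.2$ | $2.9>1.6$ |
| $l=3$ | $\frac{11}{3(1+\theta)}>\frac3{1+\theta}$ | $2.7>2$ | $\frac{17\theta^3}{3(1+\theta^3)}>\frac{5\theta^3}{1+\theta^3}$ |
| $l=4$ | $\frac{17}4>4$ | $\frac{21}4>2$ | $\frac{25}4>5$ |

In the first entry, $(1+3\theta)/(\theta^{2j-1}+3)$ decreases on $\theta\ge1$ for each $j\ge2$. It is therefore enough to check $\theta=\sqrt2$, where the left side exceeds $0.38$ and the right side is below $0.35$.

So $A-B>0$ whenever $i\ge1$. The parameter $\theta$ ranges over a compact interval determined by $\beta(R-P)$, so these differences have a uniform positive lower bound.

Now replace $u_0$ by $\eta^2$ and add $\eta$ to $u_1,\dots,u_4$, where $0<\eta<1$. For $i\ge1$, this does not lower $A$, and it raises $B$ by at most $4\eta$. For $i=0$, the gain is at least $(\eta-\eta^2)/(1+3\theta^3)$, while the loss is at most $\eta^2$.

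For small $\eta$, depending only on $\beta(R-P)$, every mixed edge therefore contributes at least a fixed positive amount to $\mathcal L'\Phi$. The increments $\partial_x\Phi$ are bounded and at least $\eta^2$. The comparison fitness values lie in $[1,\theta^8]$. Lemma A gives all the conclusions. ∎

### A.5. Long-term frequencies

*Proof of Corollary 4.* Let $\rho_{ij}$ be the probability that one uniformly placed mutant $j$ takes over a population of $i$. The embedded chain moves from $i$ to $j$ at a rate proportional to $\rho_{ij}$. Its stationary distribution $\lambda$ balances the flows at U:

$$\sum_{j\ne U}\lambda_j\rho_{jU}=\lambda_U\sum_{j\ne U}\rho_{Uj}.$$

A cooperative strategy $j$ is neutral with U, so $\rho_{Uj}=1/N$. For an extortioner $j$, the bounds (5) hold with $\gamma=wr$ in the first setting and $\gamma=1$ in the second. Averaging over the mutant's site, and using concavity with $d_x\le1$, gives

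$$\rho_{Uj}\le\frac{C_0}N,\qquad\rho_{jU}\ge\frac1N\sum_x\big(1-e^{-c_0\gamma d_x}\big)\ge\big(1-e^{-c_0\gamma}\big)\frac{N_*}N.$$

Hence

$$\lambda_{\rm ext}\le\frac{n\max(1,C_0)}{(1-e^{-c_0\gamma})N_*}.$$

Since $\gamma\le1$, we have $1-e^{-c_0\gamma}\ge\gamma(1-e^{-c_0})$, and both claims follow. ∎
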